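# Generating a Single Linear Invariant over the Integers Is Undecidable for Affine Loops and Decidable for Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract** Constraint-based program analysis fixes the shape of an invariant and solves for its coefficients. This problem is decidable when program variables are real, so integer programs are usually relaxed to real ones. In this paper we show that the exact integer problem is undecidable, even for one inequality and one loop. There is a fixed deterministic affine loop for which no algorithm decides, given a polyhedral precondition, whether some inductive linear inequality excludes a fixed state. The existence of a linear ranking function supported by one inductive inequality is undecidable for the same loop. Both results hold with integer, rational or real coefficients. The invariant problem is also undecidable for programs whose transitions only add constants to variables. If the guards of such a program have a common recession cone, however, the problem with integer coefficients is decidable. This covers Petri nets and answers a question of Chini and Furbach.

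**Keywords** Invariant generation · polynomial constraints · linear integer arithmetic · termination · Petri nets · decidability

## 1 Introduction

Many program analyses search for a proof of a prescribed shape. To show that a state is unreachable, one takes a template $c\cdot x\le d$ and looks for coefficients that make it an inductive invariant violated by that state. Colón, Sankaranarayanan and Sipma [6] used Farkas' Lemma to turn this task into polynomial constraint solving. Bradley, Manna and Sipma [3] did the same for ranking functions with supporting invariants. Borralleras et al. [2] solve such constraints by bounding some of the unknowns, linearizing by case analysis, and enlarging the bounds on demand.

For real program variables this approach is exact. For integer variables it loses solutions. Consider, for example, the loop

$$\textbf{while } x\ge 0\ \wedge\ y\ge 0\ \textbf{ do }\ (x,y):=(x+2,\ y-1).$$

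Each iteration adds 1 to $3x+5y$, and $3x+5y=7$ has no solution in natural numbers. Hence the loop preserves $3x+5y\le 7$. Farkas' Lemma cannot show this, because the real point $(7/3,0)$ is a counterexample.

A given candidate with integer coefficients can be checked exactly in linear integer arithmetic, so one can search for invariants under the integer semantics [4,5]. The question is when such a search may stop. Chini and Furbach [5], building on [17,20], state that decidability is unknown even for one inequality and a Petri net.

The negative results we know of concern different problems. Invariant inference is undecidable for quantifier-free linear integer formulas [19], for semilinear sets [8] and for convex polyhedra [14]. In all three cases the size of the invariant is unbounded, which is what templates are meant to avoid. Termination of integer linear-constraint loops is undecidable [10], but the existence of a linear ranking function without supporting invariants is coNP-complete [1]. The existence of a linear interpretation for a rewrite system is undecidable [13], but there the coefficients are required to be natural numbers.

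In this paper we settle the question for linear templates. More precisely, we show the following.

- For a fixed deterministic affine loop with a polyhedral precondition given as input, it is undecidable whether an inductive linear inequality excludes a fixed state. It is also undecidable whether such an inequality supports a linear ranking function. Allowing real coefficients does not help (Theorem 1).
- For every fixed $k\ge1$, it is undecidable whether an affine loop has an invariant of $k$ inequalities that excludes a given finite union of polyhedra (Corollary 2).
- The problem for one inequality is also undecidable for programs that have several transitions but only add constants to variables (Theorem 2).
- For the latter programs, the problem for one inequality with integer coefficients is decidable if all guards have the same recession cone (Theorem 3). In particular, both problems left open in [5] are decidable, with an explicit bound on the coefficients (Corollary 3).

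The idea behind the first result is as follows. Over the reals, an implication between two inequalities is certified by a multiplier. Over the integers, the multiplier is replaced by a nondecreasing superadditive function [15]. Such a function can have two different slopes. We show that linear constraints on finitely many of its values can force it to multiply by two unknown integers, and two multipliers are enough to express any Diophantine problem.

We borrow several classical ideas. Section 3 uses Gödel's coding by the Chinese Remainder Theorem (see [12]) and the two-slope function of Gomory's mixed-integer cut [9]. Section 5 uses the definition of $x(x+1)$ as a least common multiple (see [16]) and a rounding argument familiar from proximity theorems in integer programming [7].

Section 2 defines the problems. Section 3 translates polynomial constraints into superadditive ones, and Section 4 applies this translation to affine loops. Section 5 deals with counter programs and Petri nets. We conclude in Section 6.

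## 2 Linear Invariants of Integer Programs

By a *polyhedron* we mean the solution set of finitely many non-strict linear inequalities with rational coefficients. We write $e_j$ for the $j$-th unit vector, and $\mathbb N$ includes 0.

**Definition 1 (Integer program)** An *integer program* with $n$ variables consists of a polyhedron $\Theta$, the *precondition*, and finitely many *transitions*. A transition has a polyhedron $G$, the *guard*, and an update $x\mapsto Ax+v$ with integer $A$ and $v$. The *states* are the points of $\mathbb Z^n$. The transition allows a *step* from each state $x\in G$ to $Ax+v$. The program is an *affine loop* if it has one transition, and a *counter program* if every $A$ is the identity.

**Definition 2 (Linear invariant, ranking function)** An inequality $c\cdot x\le d$ is a *linear invariant* if it holds at all states of $\Theta$ and is preserved by every step. It *excludes* a set of states if it fails at all of them. It *supports the linear ranking function* $\rho$ if $\rho$ is affine and every step from a state $x$ with $c\cdot x\le d$ to a state $x'$ satisfies $\rho(x)\ge0$ and $\rho(x)-\rho(x')\ge1$.

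A precondition can impose linear constraints on the coefficients of an invariant.

**Lemma 1** *Let $\Pi\subseteq\mathbb R^n$ be a polyhedron and $j$ an index such that $c_1=1$ and $c_j\le 1$ for all $c\in\Pi$. One can compute a polyhedron $\Theta$ with the following property. A real inequality $c\cdot x\le d$ holds at all states of $\Theta$ and fails at $e_j$ if and only if $c_1>0$ and, after dividing $(c,d)$ by $c_1$, we have $c\in\Pi$ and $0\le d<c_j$.*

*Proof* Describe $\Pi$ by inequalities with integer coefficients, multiply their constant terms by $c_1$, and add $c_j\le c_1$. This gives a system $k_1\cdot c\le0,\dots,k_p\cdot c\le0$ with integer vectors $k_i$. For $c_1>0$ it is equivalent to $c/c_1\in\Pi$.

Let $\Theta$ be the cone generated by the $k_i$. It contains all their natural multiples. Hence $c\cdot x\le d$ holds at its states if and only if $d\ge0$ and $c$ solves the system. Failure at $e_j$ means $d<c_j$, and then $c_1\ge c_j>0$. □

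Throughout the paper we fix a recursively enumerable, undecidable set $E\subseteq\mathbb N$.

**Lemma 2** *There are $m\ge1$ and systems of linear equations $\Lambda_\nu$ in unknowns $\alpha_i,\beta_i,\gamma_i$ $(1\le i\le m)$, computable from $\nu$, such that $\nu\in E$ if and only if*

$$\Lambda_\nu\ \wedge\ \bigwedge_{i=1}^m\gamma_i=\alpha_i\beta_i \tag{1}$$

*has a solution in $\mathbb N$.*

*Proof* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $P$ such that $\nu\in E$ if and only if $P(\nu,x)=0$ has a solution in natural numbers. Treat the first argument as an unknown that is equated to $\nu$, and name the factors and the result of every multiplication in $P$. Any remaining unknown can be made an $\alpha_i$ with $\beta_i=1$. □

In the terminology of [2], formula (1) is a pure non-linear constraint whose non-linear part is independent of $\nu$.

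## 3 From Non-linear to Superadditive Constraints

We proceed in two steps. First we arrange that every product has one of two fixed unknowns as a factor. Then we replace these products by a superadditivity condition.

### 3.1 Two Multipliers

If a case analysis on one integer unknown linearizes a constraint, then satisfiability is decidable even when that unknown is unbounded [11]. With two unknowns this is no longer so. We need the following specific form of this fact.

**Lemma 3** *There are $r\ge1$ and conjunctions $L_\nu$ of non-strict linear inequalities in unknowns $s,t,x_i,u_i,w_i$ $(1\le i\le r)$, computable from $\nu$, such that $\nu\in E$ if and only if*

$$L_\nu\ \wedge\ \bigwedge_{i=1}^r\,(u_i=s x_i\ \wedge\ w_i=t x_i) \tag{2}$$

*has an integer solution. Moreover, $L_\nu$ includes the constraints*

$$2s\le t,\qquad 3(t+1)\le 8s,\qquad x_1=s,\qquad 0\le x_i\le s,\qquad 0\le u_i\le w_i. \tag{3}$$

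*Proof* Let $x_2,\dots,x_r$ list an unknown $B$ and unknowns $\alpha_i,\beta_i,\gamma_i,p_i,p_i',q_i,q_i'$ for $1\le i\le m$. Take (3), $\Lambda_\nu$, the equation $B=t-2s$ and, for $1\le i\le m$,

$$\begin{gathered}
\alpha_i\le B,\qquad \beta_i\le B,\qquad \gamma_i\le B\cdot B,\qquad p_i'=B\cdot p_i,\qquad q_i'=B\cdot q_i,\\
s=\alpha_i+p_i+i\,B\cdot p_i',\qquad s\cdot\beta_i=\gamma_i+q_i+i\,B\cdot q_i'.
\end{gathered}$$

We obtain $L_\nu$ by replacing each product $s\cdot x_j$ by $u_j$, and each product $B\cdot x_j$ by $w_j-2u_j$.

In an integer solution of (2) we have $\gamma_i\equiv s\beta_i\equiv\alpha_i\beta_i$ modulo $1+iB^2$. Both $\gamma_i$ and $\alpha_i\beta_i$ lie between 0 and $B^2$, so they are equal. Thus (1) is satisfiable.

Conversely, take a solution of (1). Let $B$ be a positive multiple of $m!$ that bounds all $\alpha_i$ and $\beta_i$. The numbers $1+iB^2$ are pairwise coprime, since a prime dividing two of them divides $(i-j)B^2$ and hence divides $B$. So there is $s\ge B^2+2B+2$ with $s\equiv\alpha_i \pmod{1+iB^2}$ for all $i$. Put

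$$t=2s+B,\qquad p_i=\frac{s-\alpha_i}{1+iB^2},\qquad q_i=\beta_ip_i,$$

and define the other unknowns by their equations. Each of $p_i,p_i',q_i,q_i'$ is at most $B^2p_i\le s$. We also have $3B+3\le2s$, so all of (3) holds. □

### 3.2 Superadditive Families

A function $f:\mathbb R\to\mathbb R$ is *superadditive* if $f(a+a')\ge f(a)+f(a')$ for all $a,a'$. We use a finite version of this notion that tolerates an error.

**Definition 3 (Superadditive family)** Let $d\ge0$. A family of points $(a_1,b_1),\dots,(a_n,b_n)\in\mathbb R^2$ is *$d$-superadditive* if, for all $j$ and all $k\in\mathbb N^n$,

$$\sum_i k_ia_i\le a_j\quad\longrightarrow\quad\sum_i k_ib_i\le b_j+d. \tag{4}$$

When we apply (4), we say that we *compare* the combination $\sum_i k_i(a_i,b_i)$ with the point $(a_j,b_j)$. Points on the graph of a nondecreasing superadditive function with $f(0)=0$ always form a 0-superadditive family.

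We now define the translation. Let $V$ consist of the unknowns of $L_\nu$ and fresh unknowns $w_1',\dots,w_r'$. Add unknowns $\mu$ and $\omega$, and an unknown $v^*$ for each $v\in V$. All of these range over the reals. We use the abbreviations

$$\xi=\mu-t,\qquad X_i=x_i^*-w_i,\qquad U_i=u_i^*-w_i'.$$

Let $S_\nu$ be the linear constraint

$$L_\nu\ \wedge\ 4\omega\le\mu\ \wedge\ 0\le\xi\le\tfrac1{100}\ \wedge\ \bigwedge_{i=1}^r\left(0\le X_i\le\tfrac1{100}\ \wedge\ 0\le U_i\le\tfrac1{100}\right).$$

Let $\mathcal F$ be the following family of points, whose coordinates are affine in the unknowns:

- **(P1)** $\pm(1,\mu)$, and $\pm(v,v^*)$ for each $v\in V$;
- **(P2)** $(\tfrac12,\omega)$;
- **(P3)** $(p,q)$ and $(-p,-4q)$ for each $(p,q)$ among $(\xi,X_1),(X_1,U_1),\dots,(X_r,U_r)$.

The family does not depend on $\nu$. Its three parts have separate roles. The points (P1) express multiplication by $\mu$, whose integer part will be $t$. The point (P2) forces integrality. The points (P3) express multiplication by $s$ on small multiples of $\xi$.

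**Lemma 4 (Soundness)** *If a real solution of $S_\nu$ makes $\mathcal F$ $d$-superadditive for some $0\le d<\xi$, then $\nu\in E$.*

*Proof* By (3) we have $3t+3\le4t$, so $\mu>t\ge3$. We show in five steps that the solution yields an integer solution of (2).

1. *For every $v\in V$ we have $v^*=\mu v$.* The natural combinations of the points (P1) form a group $\mathcal H$. Let $(a,b)\in\mathcal H$ with $a\le0$. Comparing $(1,\mu)+k(a,b)$ with $(1,\mu)$ gives $kb\le d$ for all $k\in\mathbb N$, so $b\le0$. Hence, for all integers $k$ and $l$, $kv\le l$ implies $kv^*\le l\mu$. Letting $l/k$ tend to $v$ from above with $k>0$ gives $v^*\le\mu v$. Letting it tend to $v$ from below with $k<0$ gives $v^*\ge\mu v$. In particular, all points of $\mathcal H$ have the form $(a,\mu a)$.

2. *Every $v\in V$ is an integer.* Otherwise the group $\mathbb Z+v\mathbb Z$ has an element in $(0,\frac12]$. After doubling it zero or more times, we get an element $a'\in(\frac13,\frac23]$. One of $a'$ and $1-a'$ is then an element $a\in[\frac13,\frac12]$. Comparing $(a,\mu a)\in\mathcal H$ with (P2) gives $\mu/3\le\omega+d\le\mu/4+\frac1{100}$. This contradicts $\mu>3$.

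3. *We have $t^2\xi<1$.* Let $(p,q)$ be one of the pairs listed in (P3), with $p>0$. Put $k=\lceil1/p\rceil$, so that $k\le2/p$. Comparing $k(-p,-4q)$ with $(-1,-\mu)$ gives $-4kq\le-\mu+d<-t$. Therefore $q>tp/8$. Applying this to $(\xi,X_1)$ and then to $(X_1,U_1)$ yields $t^2\xi<64\,U_1<1$.

4. *We have $w_i=tx_i$, $X_i=\xi x_i$ and $U_i=\xi u_i$.* By steps 1 and 2, $X_i-\xi x_i=tx_i-w_i$ is an integer. Since $0\le x_i\le t$, step 3 shows that $\xi x_i\in[0,1)$. Also $X_i\in[0,1)$, so this integer is 0. It follows that $0\le u_i\le w_i\le t^2$. The same argument now applies to $U_i-\xi u_i=tu_i-w_i'$.

5. *We have $u_i=sx_i$.* By step 4, $X_1=s\xi$. Comparing $x_i(\xi,X_1)$ with $(X_i,U_i)$ gives $sx_i\xi\le u_i\xi+d$. Comparing $x_i(-\xi,-4X_1)$ with $(-X_i,-4U_i)$ gives $4u_i\xi\le4sx_i\xi+d$. As $d<\xi$, the integers $u_i$ and $sx_i$ differ by less than 1.

By Lemma 3, $\nu\in E$. □

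**Lemma 5 (Completeness)** *If $\nu\in E$, then $S_\nu$ has a rational solution with $0<\xi\le X_1$ for which $\mathcal F$ lies on the graph of a nondecreasing superadditive function $f$ with $f(0)=0$.*

*Proof* Take an integer solution of (2), and note that $s\ge1$ by (3). Put

$$\xi=\frac1{100s^2},\qquad \mu=t+\xi,\qquad w_i'=tu_i,\qquad v^*=\mu v\quad(v\in V).$$

Then $X_i=\xi x_i$ and $U_i=sX_i$ lie in $[0,\frac1{100}]$, and $X_1=s\xi$. By (3), $2s\le\mu\le8s/3$. Define

$$\varphi(a)=\min(sa,\,4sa),\qquad f(a)=\max_{k\in\mathbb Z}\,\bigl(\mu k+\varphi(a-k)\bigr).$$

Since $s<\mu<4s$, the maximized expression increases in $k$ for $k\le a$ and decreases for $k\ge a$. So the maximum is attained at $\lfloor a\rfloor$ or $\lceil a\rceil$. The function $\varphi$ is nondecreasing and superadditive. Hence $f$ is nondecreasing, and adding maximizers for $a$ and $a'$ shows that $f(a+a')\ge f(a)+f(a')$.

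For integers $a$ we have $f(a)=\mu a$, which covers (P1). For (P2) we take $\omega=f(\frac12)=\max(s/2,\ \mu-2s)$. This is at most $\mu/4$ because $2s\le\mu\le8s/3$. Finally, for $0\le p\le\frac1{100}$,

$$\begin{aligned}
f(p)&=\max\bigl(sp,\ \mu-4s(1-p)\bigr)=sp,\\
f(-p)&=\max\bigl(-4sp,\ -\mu+s(1-p)\bigr)=-4sp.
\end{aligned}$$

This covers (P3). □

As a by-product we obtain an undecidable SMT problem whose language has neither products nor integer variables.

**Corollary 1** *Satisfiability of conjunctions of linear real constraints with one unary function symbol, required to be nondecreasing and superadditive, is undecidable.*

*Proof* Take $S_\nu$ together with $\xi>0$, $f(0)=0$, and $f(a)=b$ for each $(a,b)$ in $\mathcal F$. By Lemma 4 with $d=0$ and by Lemma 5, this is satisfiable if and only if $\nu\in E$. □

## 4 Application to Invariant Generation and Termination

We now give a loop whose inductiveness condition enforces (4). Number the points of $\mathcal F$ as $(a_1,b_1),\dots,(a_n,b_n)$, starting with $(1,\mu)$. The program variables are $z,y\in\mathbb Z^n$ and $h,g\in\mathbb Z$. The loop is

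$$\begin{aligned}
&\textbf{while }\ y=0\ \wedge\ g=0\ \wedge\ 0\le h\le1\ \wedge\bigwedge_{I\subseteq\{1,\dots,n\}}\ \sum_{i\in I}z_i\ge h-1\\
&\textbf{do }\ (z,y,h,g):=(0,\ z,\ h,\ 1-h).
\end{aligned} \tag{5}$$

Its guard contains two kinds of states:

- the states $(k-e_j,0,0,0)$ with $k\in\mathbb N^n$ and $1\le j\le n$;
- the states $(k,0,1,0)$ with $k\in\mathbb N^n$.

The state $\sigma=(0,0,1,0)$ steps to itself. Hence every invariant that supports a ranking function excludes $\sigma$.

### 4.1 One Inequality

**Theorem 1** *From $\nu$ one can compute a precondition $\Theta_\nu$ for the loop (5) such that the following are equivalent:*

1. *$\nu\in E$.*
2. *Some linear invariant with integer coefficients supports a linear ranking function with integer coefficients.*
3. *Some linear invariant with real coefficients excludes $\sigma$.*

*Hence, given a precondition for (5), it is undecidable whether some linear invariant excludes $\sigma$, and it is undecidable whether some linear invariant supports a linear ranking function. This holds with integer, rational or real coefficients.*

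*Proof* Let $\Pi_\nu$ be the set of vectors $(a,b,\xi,0)$ obtained from the real solutions of $S_\nu$. It is an affine image of a polyhedron, and thus a computable polyhedron. On it we have $a_1=1$ and $\xi\le1$. Let $\Theta_\nu$ be given by Lemma 1, where the distinguished unit vector is $\sigma$.

$1\Rightarrow2$. Take the solution given by Lemma 5, for which $\mathcal F$ is 0-superadditive. By Lemma 1, the inequality

$$a\cdot z+b\cdot y+\xi h\le0 \tag{6}$$

holds at the states of $\Theta_\nu$. Consider a step from a state satisfying (6).

- If $h=0$, then $z=k-e_j$ with $a\cdot k\le a_j$. By (4), $b\cdot z\le0$.
- If $h=1$, then $z\in\mathbb N^n$ and $a\cdot z\le-\xi$. Comparing with $(-\xi,-4X_1)$ gives $b\cdot z\le-4X_1\le-\xi$.

In both cases the next state satisfies (6), so (6) is an invariant.

Let $\rho=-(a\cdot z)/\xi-g$. Before the step we have $y=0$ and $g=0$, so (6) gives $\rho\ge h\ge0$. After the step, $\rho=h-1$. Thus (6) supports $\rho$. Multiplying both by a common denominator makes their coefficients integers.

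$2\Rightarrow3$. This holds because $\sigma$ steps to itself.

$3\Rightarrow1$. By Lemma 1, after scaling, the invariant has the form $a\cdot z+b\cdot y+\xi h\le d$. Here $a$, $b$ and $\xi$ come from a real solution of $S_\nu$, and $0\le d<\xi$. Let $k\in\mathbb N^n$ satisfy $a\cdot k\le a_j$. Then the state $(k-e_j,0,0,0)$ satisfies the guard and the invariant. So its successor $(0,k-e_j,0,1)$ satisfies the invariant, that is, $b\cdot k\le b_j+d$. Hence $\mathcal F$ is $d$-superadditive, and $\nu\in E$ by Lemma 4. □

Each candidate with integer coefficients can be checked in linear integer arithmetic. It follows that no computable function of the program bounds the coefficients that a search has to try.

The executions of (5) are trivial, since from every state other than $\sigma$ the loop stops after at most one step. The undecidability is caused entirely by asking for a proof that fits the template.

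### 4.2 Larger Templates

Definition 2 extends to conjunctions of inequalities, where only the conjunction as a whole has to be preserved by every step.

**Corollary 2** *Fix $k\ge1$. Given an affine loop and a finite union of polyhedra, it is undecidable whether some invariant consisting of $k$ linear inequalities excludes all states of the union. This holds with integer, rational or real coefficients.*

*Proof* Write $x$ for the variables of (5). Add variables $o_1,\dots,o_{k-1}$ that the loop neither tests nor changes. Take the precondition $x\in\Theta_\nu\wedge o\le0$. The states to be excluded are those with $x=\sigma$ and those with some $o_j\ge1$. If $\nu\in E$, then (6) and the inequalities $o_j\le0$ form a suitable invariant.

Conversely, let $\bigwedge_{i=1}^k(c_i\cdot x+c_i'\cdot o\le d_i)$ be suitable. It holds at $(0,o)$ for all integer $o\le0$, so $d_i\ge0$ and $c_i'\ge0$.

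Fix $j$, and consider the state with $x=0$, $o_j=1$ and all other entries of $o$ very negative. This state is excluded. It can violate the $i$-th inequality only if $c_i'$ is a positive multiple of $e_j$. Since there are $k-1$ values of $j$, at most one index $i$ has $c_i'=0$.

For any finite set of values of $x$, all inequalities with $c_i'\ne0$ hold once every entry of $o$ is sufficiently negative. Applying this to $\sigma$ shows that some inequality has $c_i'=0$ and fails at $\sigma$. Applying it to the two ends of a step shows that this inequality is preserved on its own. By Theorem 1, $\nu\in E$. □

## 5 Counter Programs

We now turn to programs that only add constants to variables. For numbers $a_1,\dots,a_r$, write $\langle a_1,\dots,a_r\rangle=\mathbb Na_1+\dots+\mathbb Na_r$. Inductiveness then says that this set avoids certain intervals. For Petri nets, this observation is the starting point of [5].

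**Lemma 6** *Let $b,h_1,\dots,h_r,v$ be integer vectors. The steps $x\mapsto x+v$ from the states of $b+\mathbb Nh_1+\dots+\mathbb Nh_r$ preserve $c\cdot x\le d$ if and only if $\langle c\cdot h_1,\dots,c\cdot h_r\rangle$ avoids the interval*

$$(\,d-c\cdot b-c\cdot v,\ \ d-c\cdot b\,].$$

*Proof* The values of $c\cdot x$ at these states are the numbers $c\cdot b+a$ with $a\in\langle c\cdot h_1,\dots,c\cdot h_r\rangle$. A step fails to preserve the inequality exactly when $c\cdot b+a\le d<c\cdot b+a+c\cdot v$. □

### 5.1 Arbitrary Guards

**Theorem 2** *There is a fixed set of counter program transitions for which it is undecidable, given a precondition, whether some linear invariant excludes the state $e_1$. This holds with integer, rational or real coefficients.*

*Proof* Let $Q(x)=x(x+1)$. Then

$$Q(\alpha+\beta+1)-Q(\alpha+1)-Q(\beta+1)=2\alpha\beta-2.$$

So (1) can be rewritten over the integers as a conjunction $\Lambda_\nu'$ of non-strict linear constraints together with a fixed list of equations $y_i=Q(x_i)$. We may assume that $\Lambda'_\nu$ includes $x_i\ge1$ and $y_i\ge1$.

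Now let the unknowns be real, and let $0\le d<1$. For $x\ge1$, let $\mathrm{Div}(x,y)$ be the condition

$$\langle4x,-4x,4y,-4y\rangle\ \text{ avoids }\ (d,\ 2x+d\,].$$

If $y/x$ is an integer and $d=0$, the condition holds. If $y/x$ is not an integer, the group on the left has an element in $(0,2x]$. By doubling, it has an element in $(x,2x]$, so the condition fails.

We require $\mathrm{Div}(1,v)$ for every unknown $v$. For every $i$ we also require $\mathrm{Div}(x_i,y_i)$, $\mathrm{Div}(x_i+1,y_i)$, and that

$$\langle x_i+1,\ x_i+2\rangle\ \text{ avoids }\ (y_i-2+d,\ y_i-1+d\,].$$

The Div conditions make all unknowns integers and make $y_i$ a positive multiple of $Q(x_i)$. The last condition then says that $y_i-1\notin\langle x_i+1,x_i+2\rangle$. By Sylvester's formula, the largest integer outside this set is

$$(x_i+1)(x_i+2)-(2x_i+3)=Q(x_i)-1.$$

Thus the conditions imply $y_i=Q(x_i)$. Conversely, they hold for every integer solution when $d=0$.

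It remains to express them by transitions. Each condition says that a set $\langle a_1,\dots,a_r\rangle$ avoids $(l+d,u+d]$, where the $a_i$, $l$ and $u$ are affine forms with integer coefficients. Let the vector $c$ list the constant 1, the unknowns, and the generators $a_i$ of all conditions. Let $\Pi_\nu$ be the polyhedron of such vectors whose unknowns satisfy $\Lambda_\nu'$. Take the precondition given by Lemma 1 with $j=1$.

For each condition, choose integer vectors $b$ and $v$ such that $c\cdot b=-u$ and $c\cdot v=u-l$ identically. Add a transition $x\mapsto x+v$ whose guard is $b$ plus the cone generated by the unit vectors at the positions of $a_1,\dots,a_r$. By Lemma 6, this transition preserves $c\cdot x\le d$ exactly when the condition holds.

Hence a real invariant excluding $e_1$ implies $\nu\in E$, and $\nu\in E$ yields such an invariant with integer coefficients. □

### 5.2 Guards with a Common Recession Cone

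The last proof uses several different sets $\langle a_1,\dots,a_r\rangle$. With only one such set the problem becomes decidable.

**Definition 4 (Gap constraint)** A *gap constraint* in a vector $c$ of unknowns consists of:

- a conjunction $\Phi$ of strict or non-strict homogeneous linear inequalities;
- linear forms $a_1,\dots,a_r$, the *generators*;
- finitely many intervals $I_j$, each of the form $(l_j,u_j]$ or $[l_j,u_j)$, where $l_j$ and $u_j$ are linear forms.

All forms are homogeneous and have integer coefficients. A *solution* is a rational vector $c$ that satisfies $\Phi$ and for which $M(c)=\langle a_1(c),\dots,a_r(c)\rangle$ avoids every $I_j(c)$.

Solutions are closed under multiplication by positive rationals. The key fact is that, when the generators are positive, the intervals can be moved down to within a computable multiple of the largest generator.

**Lemma 7** *Suppose that $r\ge1$ and that $\Phi$ includes*

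$$0<a_1\le\dots\le a_r,\qquad l_j\ge0,\qquad 0<u_j-l_j\le a_r\quad\text{for all }j. \tag{7}$$

*Then one can compute $K\in\mathbb N$ such that, if there is a solution, there is one with $u_j\le Ka_r$ for all $j$.*

*Proof* Let $C$ be the cone obtained by making all inequalities of $\Phi$ non-strict. Compute integer vectors $g_1,\dots,g_p$ that generate $C$. Take $K\ge\sum_iu_j(g_i)$ for all $j$.

Let $c$ be a solution, scaled so that $a_r(c)=1$. Write $c=\sum_i\lambda_ig_i$ with rational $\lambda_i\ge0$. Put $n_i=\lceil\lambda_i\rceil-1$ if $\lambda_i>0$, and $n_i=0$ otherwise. Define

$$z=\sum_in_ig_i,\qquad c'=c-z=\sum_i(\lambda_i-n_i)\,g_i.$$

The weights $\lambda_i-n_i$ lie in $[0,1]$, and they are positive exactly when the $\lambda_i$ are. Hence $c'$ satisfies $\Phi$, including its strict inequalities. Since $u_j$ is nonnegative on $C$, we also have $u_j(c')\le K$.

Let $\psi$ be a generator or one of the forms $u_j-l_j$. By (7), $\psi$ is nonnegative on $C$ and $\psi(c)\le1$. If $\psi(g_i)\ne0$, then $\psi(g_i)\ge1$, so $\lambda_i\le1$ and $n_i=0$. Therefore $\psi(z)=0$.

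It follows that $M(c')=M(c)$ and $a_r(c')=1$. Moreover $I_j(c')=I_j(c)-l_j(z)$, where $l_j(z)\in\mathbb N$. The set $M(c)$ is closed under adding $a_r(c)=1$. So an element of $M(c)$ in $I_j(c')$ would give one in $I_j(c)$. Thus $c'$ is a solution. □

A finite case analysis now eliminates the generators one at a time.

**Lemma 8** *Satisfiability of gap constraints is decidable.*

*Proof* We use induction on $r$. If $r=0$, then $M=\{0\}$ and the constraint is a boolean combination of linear inequalities. Otherwise we split into cases according to the signs and the order of the generators, adding each case to $\Phi$. If some generator is zero, we remove it and apply the induction hypothesis.

Suppose that two generators have opposite signs. Then $M(c)$ is a nonzero finitely generated subgroup of $\mathbb Q$, so it is $\mathbb Z$ after scaling $c$. Hence there is a solution if and only if $\Phi$ has a rational solution in which all generators are integers and no interval contains an integer. This is a decidable problem in mixed integer linear arithmetic.

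In the remaining cases all generators have the same sign. After negating the generators and the intervals if necessary, and renumbering, we have $0<a_1\le\dots\le a_r$. In a solution, every interval avoids $\mathbb Na_r$. So each interval is empty, or contains only negative numbers, or satisfies $l_j\ge0$ and $0<u_j-l_j\le a_r$. These alternatives are linear conditions, and we split on them too. Intervals of the first two kinds avoid $M$ automatically and are removed.

Now (7) holds. By Lemma 7 we can add the constraints $u_j\le Ka_r$ without affecting satisfiability. Under these constraints, $M$ avoids $I_j$ if and only if $\langle a_1,\dots,a_{r-1}\rangle$ avoids each of

$$I_j,\quad I_j-a_r,\quad\dots,\quad I_j-Ka_r.$$

This is a gap constraint with $r-1$ generators. □

**Theorem 3** *Given a counter program whose guards all have the same recession cone, and a finite union of polyhedra, it is decidable whether some linear invariant with integer coefficients excludes all states of the union.*

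*Proof* Suppose that the recession cone of a polyhedron is generated by integer vectors $h_1,\dots,h_r$. Then the set of its integer points is $B+\mathbb Nh_1+\dots+\mathbb Nh_r$ for a computable finite set $B\subseteq\mathbb Z^n$ [18, Chapter 16]. We ignore polyhedra for which $B$ is empty.

The inequality $c\cdot x\le d$ holds on such a set if and only if $c\cdot b\le d$ for all $b\in B$ and $c\cdot h_i\le0$ for all $i$. It excludes the set if and only if $c\cdot b>d$ for all $b\in B$ and $c\cdot h_i\ge0$ for all $i$. So the precondition and the excluded states give a conjunction $\Phi$ of homogeneous inequalities in $(c,d)$.

For the guards we can use the same vectors $h_i$ throughout. By Lemma 6, the whole problem is then a gap constraint in $(c,d)$ with generators $c\cdot h_i$. Rational solutions scale to integer ones, so Lemma 8 applies. □

Neither restriction on the program can simply be dropped. Theorem 2 shows this for the restriction on guards. Theorem 1, where there is only one guard, shows it for the restriction on updates.

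### 5.3 Petri Nets

A Petri net with $n$ places is a counter program. Each of its transitions has a guard $x\ge\mathit{pre}$ and adds $\mathit{post}-\mathit{pre}$, where $\mathit{pre},\mathit{post}\in\mathbb N^n$. Given markings $m_0$ and $m_f$, the problem LSV(R) of [5] asks for a linear invariant with integer coefficients, for the precondition $\{m_0\}$, that excludes $m_f$. The problem LSV(C) asks for one that excludes all markings $x\ge m_f$.

**Corollary 3** *LSV(R) and LSV(C) are decidable. Moreover, let $H\ge1$ bound the entries of $m_0$, $m_f$ and all vectors pre and post. If a suitable invariant exists, then there is one whose coefficients have absolute value at most*

$$\bigl(3(n+1)H\bigr)^{(n+4)^{n+1}}.$$

*Proof* All guards have the nonnegative orthant as their recession cone, so Theorem 3 applies. The gap constraint has $D=n+1$ unknowns and generators $c_1,\dots,c_n$, and its coefficients are at most $H$ in absolute value.

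For the bound we use two standard facts [18]. A cone in $\mathbb R^D$ defined by integer coefficients bounded by $3H$ is generated by integer vectors with entries bounded by $(3DH)^D$. Also, each of its points is a positive combination of at most $D$ of these vectors. Taking the sum of those vectors shows that a satisfiable system of strict and non-strict homogeneous inequalities with such coefficients has an integer solution bounded by $(3DH)^{D+1}$.

Suppose first that some solution has generators of both signs. Then $M$ is a group containing $c\cdot(\mathit{post}-\mathit{pre})$ for each transition. If this number were positive, it would be the length of the corresponding half-open interval, and that interval would meet $M$. So $c\cdot(\mathit{post}-\mathit{pre})\le0$ for all transitions, as also shown in [5]. These linear conditions imply inductiveness, and the bound follows.

Otherwise we follow a satisfiable branch of the procedure in Lemma 8. By the facts above, in Lemma 7 we may assume that at most $D$ weights are nonzero, and take $K=D^2H(3DH)^D$. After one elimination, all coefficients are then bounded by $H'=(3DH)^{D+2}$, and $3DH'\le(3DH)^{D+3}$.

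After at most $n$ eliminations no generator is left. Fixing the signs of all endpoints as in a solution gives a satisfiable linear system, all of whose rational solutions solve the original constraint. This system has an integer solution bounded by $(3DH)^{(D+3)^{n+1}}$. □

## 6 Conclusions

We have shown that fixing a template does not make linear invariant generation decidable for integer programs. One inequality and one deterministic affine loop suffice for undecidability, both for safety and for termination proofs with a supporting invariant. Consequently, no computable strengthening of the Farkas encoding into a decidable class of constraints can be exact over the integers. For Petri nets and one inequality, on the other hand, a search over bounded domains is complete once the bound of Corollary 3 is reached.

Several questions remain open. The loop (5) has a large number of variables, which we have not tried to minimize, and we do not know what happens in small dimensions. We also do not know the exact complexity of LSV(R) and LSV(C), or whether decidability for Petri nets extends to conjunctions of two or more inequalities.
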